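\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{How Unnatural Must the Weights Be?\\ An Entropy Threshold for Learning Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Vardi showed that a property shared by most random depth-$2$ networks cannot make them efficiently learnable. We ask how much of the freedom in the weights a property must remove before it can help. For networks with a well-conditioned weight matrix, it must remove all but a bounded number of neurons' worth. We prove that every such family whose entropy exceeds that of $K-1$ neurons by a modest margin simulates all $K$-neuron networks of polynomially smaller dimension, after one fixed affine change of the inputs. No symmetry or independence is assumed, and the coefficient $K-1$ is optimal. Hence every weight distribution of this entropy is as hard to learn, on average, as intersections of $K$ polynomial-weight halfspaces are in the worst case. For convolutional networks with filters of length $t$, entropy $t^\epsilon$ suffices. We also give two properties that do allow efficient learning. One has a full neuron's worth of entropy. The other retains a constant fraction of the entropy of the whole network, and shows that the conditioning requirement cannot be dropped.
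\end{abstract}

\section{Introduction}

Lower bounds for learning neural networks are usually proved with carefully engineered weights. One may therefore hope that the networks met in practice have some property that excludes these constructions and makes learning easy. Daniely and Vardi \cite{DV20} showed that such a property cannot be \emph{natural}. For normal, uniform, spherical and random-sign weights, a property of probability $9/10$ does not allow efficient distribution-free learning of depth-$2$ networks, unless random SAT formulas can be refuted efficiently. They suggested looking for useful unnatural properties.

Much room is left between probability $9/10$ and a single network. The weights produced by training need not be independent or symmetric, and may lie in a set of exponentially small probability under all of the distributions above. The reduction of \cite{DV20} hides a planted assignment in the symmetries of the weight distribution, and says nothing about such sets. This leads to our question:
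\begin{quote}
\emph{How much freedom can a property leave in the weights and still allow efficient learning?}
\end{quote}

We answer it in the model of \cite{DV20}. Consider networks with $n$ inputs and $k\le n^{1/2-\epsilon}$ hidden neurons, whose weight matrices have polynomially bounded condition number. At resolution $\rho=1/\poly(n)$, one neuron carries entropy about $n\log(1/\rho)$, and the network carries $k$ times as much. We show that \emph{every} distribution with $K-1+\epsilon$ neurons' worth of min-entropy, for constant $K$, is as hard to learn as worst-case intersections of $K$ halfspaces of polynomial weight. If local pseudorandom generators exist, then $\omega(1)$ neurons' worth already rules out efficient learning. On the other hand, there are learnable properties with one neuron's worth. Improving $1$ to $1+\epsilon$, with any property whatsoever, would give polynomial-size learners for intersections of two such halfspaces.

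For Gaussian weights, the probability $9/10$ can thus be replaced by $n^{-O(n)}$ for arbitrary properties, and by $n^{-O(nk)}$ for well-conditioned ones. The latter is, up to the constant in the exponent, the probability of guessing the entire network. For convolutional networks no conditioning assumption is needed. For example, every set of $2^{t^\epsilon}$ sign filters of length $t$ is hard.

These statements follow from an unconditional structure theorem. A well-conditioned family either lies close to relatively few families of the form ``known matrix plus low rank'', or contains an approximate copy of every small network. We show that the first alternative is efficiently learnable for polynomially many families of rank one. We also show that \emph{degenerate} families can be both very large and easy.

\subsection*{Related work}

{\bf Hardness of learning neural networks.}
The networks considered here express complements of intersections of halfspaces. Learning these is hard for $n^\epsilon$ halfspaces under lattice assumptions \cite{KS09}, for $\omega(\log n)$ under the random SAT assumption \cite{DS16}, for $\omega(\log\log n)$ under stronger lattice assumptions \cite{Tie24}, and for $\omega(1)$ assuming local pseudorandom generators \cite{DV21}. Vardi \cite{Var26} recently obtained hardness for sparse halfspaces from subexponential LWE. In all of these results the reduction chooses the weights. No polynomial-time algorithm is known even for two halfspaces of polynomial weight; see \cite{KOS04,APS26}.

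{\bf Restricted and random weights.}
The closest work is \cite{DV20}. We take from it the model and the idea of changing the weights implicitly by transforming the inputs. Shamir \cite{Sha18} proved hardness for non-degenerate weights against algorithms that are invariant to linear maps. Daniely, Srebro and Vardi \cite{DSV23a} proved hardness for small Gaussian perturbations of adversarially chosen weights, even with smoothed inputs. Our inputs are not smoothed, but the weight distribution is arbitrary subject to entropy and conditioning, and may be known to the learner. The approximation scheme of \cite{DSV23b} for random networks concerns input distributions that are fixed before the weights are drawn. Here, as in \cite{DV20}, the input distribution may depend on the weights.

{\bf Entropy and projections.}
Our question parallels that of LWE with imperfect secrets \cite{GKPV10,BD20}. Lemma~\ref{lem:proj} plays the role of the leftover hash lemma \cite{ILL89}. Its Fourier computation goes back to Kaufman \cite{Kau68}, and it is a single-scale relative of the theorem that sets of large Hausdorff dimension have projections with interior points \cite{PS00}. Lemma~\ref{lem:select} combines the determinant potential used for linear bandits \cite{DHK08} with a decomposition into well-spread pieces in the spirit of \cite{GLMWZ16}.

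\medskip
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the results. Section~\ref{sec:ideas} explains the argument, and Section~\ref{sec:proofs} gives the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning properties and random networks}

For $W=(w_1,\dots,w_k)\in\R^{n\times k}$ with $k\le n$, and for a filter $w\in\R^t$ applied to $q\le\poly(t)$ disjoint patches, the networks of \cite{DV20} are
\[
h_W(x)=\min\Big\{1,\sum_{j=1}^k[\inner{w_j,x}]_+\Big\},\qquad
h_w(x_1,\dots,x_q)=\min\Big\{1,\sum_{j=1}^q[\inner{w,x_j}]_+\Big\}.
\]
A \emph{property} is a Borel set $P$ of matrices or of filters. An algorithm \emph{learns $P$ on norm $R$} if, for every target in $P$ and every distribution on inputs of norm at most $R$, it returns from labeled examples, with probability at least $1/2$, a predictor of square loss at most $1/10$. The predictor is arbitrary, and the running time includes its evaluation.

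The algorithm \emph{learns a weight distribution $\mu$} if it learns some $P$ with $\mu(P)\ge1/2$. In \cite{DV20} the algorithm must succeed with probability $3/4$ over the weights and its own randomness, with the input distribution chosen after the weights. By averaging, that requirement implies ours.

Since $h_{cW}(x/c)=h_W(x)$, we normalize weights to have norm at most $1$. Let
\[
\cM_\rho=\{W\in\R^{n\times k}:\ s_{\min}(W)\ge\rho,\ \norm W\le1\}.
\]
A property or distribution (more precisely, a sequence indexed by $n$) is \emph{well conditioned} if it lives on $\cM_\rho$ for some $\rho=n^{-O(1)}$. Sign matrices are normalized by $\sqrt{nk}$.

\subsection{Entropy and universality}

For $0\le r<k$, a \emph{rank-$r$ tube of radius $\rho$} is a set
\[
T=\{W:\ \norm{(W-W_*)\xi}\le\rho\norm\xi\ \text{ for all }\xi\in Z\},
\]
where $W_*\in\R^{n\times k}$ and $Z\subseteq\R^k$ is a subspace of codimension $r$. Equivalently, $W$ is within distance $\rho$ of $W_*+YA^\top$ for some $Y\in\R^{n\times r}$, where the columns of the fixed matrix $A$ are an orthonormal basis of $Z^\perp$. Define
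\[
H_r(\mu,\rho)=-\log\sup_T\mu(T),
\]
with the supremum over all such tubes. Rank-$0$ tubes are balls, so $H_0$ is the min-entropy at resolution $\rho$. Decreasing $\rho$ can only increase $H_r$. Filters are treated as matrices with one column.

A property $P$ is \emph{$(K,m,\eta)$-universal} if there are an affine map $\Phi:\R^m\to\R^n$ and a set $J$ of $K$ neurons such that the following holds. For every choice of $v_j\in[-1,1]^m$, $j\in J$, some $W\in P$ satisfies, for all $\norm x\le1$,
\[
|\inner{w_j,\Phi(x)}-\inner{v_j,x}|\le\eta\quad(j\in J),\qquad
\inner{w_j,\Phi(x)}\le-1\quad(j\notin J).
\]
The map $\Phi$ does not depend on the vectors $v_j$.

\subsection{Hardness assumptions}

Let $\HS(K,m,\beta)$ be the class of unions of $K$ halfspaces over $\{\pm1\}^m$ whose weights and thresholds are integers of absolute value at most $\beta$. Learning unions and learning intersections are equivalent, and $\HS(K,m,m)$ contains the $K$-term DNF formulas.

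We call a property or distribution \emph{$K$-hard}, where $K=K(n)$, if there is $\epsilon>0$ such that for every polynomial $\beta$ there is a polynomial $R$ with the following effect: a polynomial-time learner on norm $R$ yields a polynomial-size (non-uniform) PAC learner for $\HS(K,\lfloor n^\epsilon\rfloor,\beta)$. For filters, $t$ replaces $n$.

Two known results turn $K$-hardness into impossibility.
\begin{itemize}
\item Assume that for every $s>1$, Goldreich's generator with some constant-arity predicate, a random hypergraph and output length $n^s$ cannot be distinguished from uniform with advantage above $1/3$. Then DNF formulas with any $\omega(1)$ number of terms are not efficiently learnable \cite[Theorem 3.1]{DV21}.
\item Under the random SAT assumption of \cite{DS16,DV20}, the same holds for $\omega(\log n)$ terms \cite{DS16}.
\end{itemize}
Both proofs use the learner as a black box, so they exclude non-uniform learners when the assumptions are made against circuits. We use this form for arbitrary properties, which need not be computable. For samplable distributions we also give a uniform reduction, which uses real arithmetic as in \cite{DV20}.

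\subsection{Notations and terminology}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_\infty$ for the largest absolute value of an entry or of a function. The columns of $W$ indexed by $J$ form $W_J$, and the rows of $Q$ indexed by $J$ form $Q^J$. A Gaussian matrix has independent standard normal entries. Logarithms are natural unless a base is shown. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements, and $a,\epsilon$ denote arbitrary positive constants. Throughout, $\rho,\eta\in(0,1/2]$, and for fully-connected networks $1\le K\le k$.

\section{Results}\label{sec:results}

\subsection{Fully-connected neural networks}

Our main theorem involves no computational assumption.

\begin{theorem}\label{thm:univ}
Let $\mu$ be a distribution on a property $P\subseteq\cM_\rho$, and let $\Lambda=\log\frac{nm}{\rho\eta}$. If
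\[
H_{K-1}(\mu,\rho)\ge Cmk^2\Lambda^2,
\]
then $P$ is $(K,m,\eta)$-universal, with $\norm{\Phi(x)}\le(nm\Lambda/\rho)^C$ for all $\norm x\le1$.
\end{theorem}

It gives a worst-case to average-case reduction for every such distribution.

\begin{theorem}\label{thm:red}
Let $\mu$ be a distribution on $\cM_\rho$ with $H_{K-1}(\mu,\rho)\ge Cmk^2\log^2(nm\beta/\rho)$. If $\mu$ is learnable in time $\tau$ on norm $(nm\beta/\rho)^C$, then $\HS(K,m,\beta)$ is non-uniformly PAC learnable in time $\poly(\tau,n,m,\log(\beta/\rho))$. If $\mu$ can also be sampled in time $\tau$, the learner can be made uniform at the cost of a factor polynomial in $\binom kK$.
\end{theorem}

Thus a well-conditioned property can help only if it is close to a limited number of low-rank families.

\begin{corollary}\label{cor:cover}
A well-conditioned property that cannot be covered by $\exp(k^2n^\epsilon)$ rank-$(K-1)$ tubes of radius $n^{-a}$ is $K$-hard.
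\end{corollary}

A rank-$r$ tube holds about $r$ neurons' worth of entropy. This gives the threshold.

\begin{corollary}\label{cor:threshold}
Let $k\le n^{1/2-\epsilon}$ and $\rho=n^{-a}$.
\begin{enumerate}
\item Every well-conditioned distribution with $H_0(\mu,\rho)\ge(K-1)\,n\log(5/\rho)+n$ is $K$-hard.
\item Every well-conditioned set of at least $2^{(K-1+\epsilon)n}$ matrices in $\{\pm1\}^{n\times k}$ is $K$-hard.
\end{enumerate}
In both cases the underlying property is $(K,\lfloor n^\epsilon\rfloor,\eta)$-universal for every $\eta=n^{-O(1)}$ and large $n$.
\end{corollary}

The coefficient $K-1$ is optimal for universality. Let $I_{n,k}$ consist of the first $k$ columns of the identity, and take
\begin{equation}\label{eq:example}
W=\tfrac12I_{n,k}+(Y,0),\qquad Y\text{ uniform in }\{Y\in\R^{n\times(K-1)}:\norm Y\le\tfrac14\}.
\end{equation}
These matrices lie in $\cM_{1/4}$, and comparing volumes gives $H_0\ge(K-1)n\log\frac1{8\rho}$. Every set of $K$ neurons contains one whose weights are fixed, and this neuron cannot simulate both $e_1$ and $-e_1$. So the family is not $(K,m,\eta)$-universal. For $K=2$ it is efficiently learnable, by Theorem~\ref{thm:easy} below.

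We next return to probabilities under a natural distribution. The case $W_*=0$ is the Gaussian setting of \cite{DV20}. General $W_*$ covers smoothed weights around \emph{every} center, even a known one.

\begin{corollary}\label{cor:gauss}
Let $k\le n^{1/2-\epsilon}$, and let $W$ be the sum of a Gaussian matrix and a fixed matrix $W_*$ with $\norm{W_*}\le n^a$. A property $P$ is $\lceil k/2\rceil$-hard if either of the following holds.
\begin{enumerate}
\item $\Pr(W\in P)\ge n^{-an}$.
\item $\Pr(W\in P)\ge n^{-ank}$, and all members of $P$ have $s_{\min}\ge n^{-a}$.
\end{enumerate}
\end{corollary}

The order $nk\log n$ of the second exponent is the right one. For each polynomial norm bound $R$, the ball of radius $1/(20R\sqrt k)$ around $I_{n,k}$ has Gaussian probability $n^{-O(nk)}$, and a single predictor is accurate for all of its members.

\subsection{Convolutional neural networks}

With weight sharing, a small fraction of the entropy of one neuron is enough.

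\begin{theorem}\label{thm:cnn}
Let $\mu$ be any distribution on the unit ball of $\R^t$, let $K\le q$, and suppose that
\[
H_0(\mu,\rho)\ge CmK\log^2(tmK\beta/\rho).
\]
If $\mu$ is learnable in time $\tau$ on norm $(tmK\beta/\rho)^C$, then $\HS(K,m,\beta)$ is non-uniformly PAC learnable in time $\poly(\tau,t,m,\log(\beta/\rho))$. The learner is uniform if $\mu$ can be sampled in time $\tau$. In particular, if $H_0(\mu,t^{-a})=\Omega(t^\epsilon)$, then $\mu$ is $\min\{q,\lfloor t^{\epsilon/3}\rfloor\}$-hard.
\end{theorem}

This applies to every set of $2^{t^\epsilon}$ sign filters, and to every property of Gaussian probability $t^{-O(t)}$. Under a subexponential assumption we obtain a complete classification: a property is learnable in quasi-polynomial time exactly when exhaustive search achieves this. Let $\mathcal N(P,\rho)$ be the least number of balls of radius $\rho$ that cover $P$.

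\begin{corollary}\label{cor:dich}
Assume that for some $c>0$ and all large $m$, learning $m$-term DNF formulas over $m$ variables requires non-uniform time $2^{m^c}$. Let $q\ge t^\epsilon$, and let $P$ be any property of filters in the unit ball. Then $P$ is non-uniformly learnable in quasi-polynomial time on every polynomial norm if and only if $\log\mathcal N(P,t^{-a})\le(\log t)^{O_a(1)}$ for every $a$.
\end{corollary}

\subsection{Properties that allow efficient learning}

\begin{theorem}\label{thm:easy}
The following properties of fully-connected networks are learnable in polynomial time.
\begin{enumerate}
\item On norm $R$: the union of polynomially many given rank-one tubes of radius $1/(20R\sqrt k)$.
\item On every norm: a certain linear subspace of $\R^{n\times k}$ of dimension at least $nk/C$, for each $k\ge C$.
\end{enumerate}
\end{theorem}

The first item is a counterpart of Corollary~\ref{cor:cover} with $K=2$. In the second, the uniform distribution on the unit ball of the subspace has $H_0\ge\frac{nk}C\log\frac1{2\rho}$, which is $\Omega(k)$ neurons' worth. So the conditioning hypothesis in Corollary~\ref{cor:threshold} cannot be removed, unless the assumptions of Section~\ref{sec:prelim} fail. This example relies on the loss being the fixed constant $1/10$.

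\paragraph{Open Questions}
We do not determine the largest learnable \emph{degenerate} property. A concrete case is the single constraint $\sum_jw_j=0$, under which $h_W$ is a clipped $\ell_1$ seminorm. Our input norms are polynomial, but generally larger than those of \cite{DV20} for their specific distributions, and the best exponent is unknown. It is also open whether the threshold persists for $k\ge\sqrt n$, and what happens without the clipping.

\section{Main proof ideas}\label{sec:ideas}

Feeding $B^\top x$ to a network with weights $W$ is the same as feeding $x$ to a network with weights $BW$. We therefore look for one matrix $B$ such that, as $W$ ranges over $P$, some $K$ columns of $BW$ come close to every matrix in $[-1,1]^{m\times K}$. The reduction never has to find the appropriate $W$. Its existence makes the transformed examples a legal input for the learner.

Consider first one column $w$, and a Gaussian matrix $U$ with few rows. Two independent draws of $w$ are almost always far apart. Hence the law of $Uw$ has very small Fourier coefficients at high frequencies, and after slight smoothing its density is uniformly close to a band-limited function. Such a function varies slowly on average. It follows that the density is positive on a whole cube around a typical point $Uw_0$. The side of this cube is inverse polynomial, while the smoothing can be far finer. Magnifying the cube produces all target vectors.

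For $K$ columns the same argument works, provided that \emph{every} unit linear combination of them is unpredictable. Large total entropy does not imply this for a given set of columns. We therefore keep conditioning on the values of predictable combinations. A determinant potential bounds the number of steps, and avoids the exponential loss of precision that Gaussian elimination could cause. At the end, either $K$ suitable columns remain or the conditioned distribution lies in a rank-$(K-1)$ tube.

Finally, we must move the center of the cube to the origin and silence the other neurons. For both purposes we condition on a $k\times k$ sketch of $W$. This costs little entropy and provides an approximate left inverse common to all remaining matrices. It is the only step that needs a bound on $s_{\min}(W)$. After scaling, the ReLU and the clipping remove all approximation errors, and the simulated labels are exact.

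\subsection*{Proof structure}

Lemma~\ref{lem:proj} is the projection statement, and Lemma~\ref{lem:select} selects the columns. Lemma~\ref{lem:steer} combines them with the sketch. Theorems~\ref{thm:univ}, \ref{thm:red} and~\ref{thm:cnn} all follow from Lemma~\ref{lem:steer}, and the corollaries follow from estimates on the measure of a tube. The proof of Theorem~\ref{thm:easy} is independent of the rest.

\section{Proofs}\label{sec:proofs}

\subsection{A random projection fills a cube}

We use the convention $\hat g(\xi)=\int g(y)e^{-i\inner{\xi,y}}dy$ and Bernstein's inequality \cite[Chapter 3]{Nik75}: if $g\in L^1(\R^D)$ and $\hat g$ is supported in $[-\sigma,\sigma]^D$, then $g$ is entire and $\norm{\partial^\gamma g}_1\le\sigma^{|\gamma|}\norm g_1$ for every multi-index $\gamma$.

\begin{lemma}\label{lem:proj}
Let $D=mK$ and $\alpha,s\in(0,1]$. Put
\begin{equation}\label{eq:params}
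\ell=2D\log\frac{10^4D}\alpha,\qquad \delta=\frac s{10^3D^2\sqrt\ell},
\end{equation}
and suppose that $\alpha\le\delta$. Let $\nu$ be a distribution on matrices $X\in\R^{n\times K}$ with $\norm X\le1$, such that
\begin{equation}\label{eq:spread}
\nu(\norm{X\xi-p}\le s)\le e^{-\ell}\quad\text{for all unit }\xi\in\R^K\text{ and all }p\in\R^n.
\end{equation}
Draw $X_0\sim\nu$ and an independent Gaussian matrix $U\in\R^{m\times n}$. With probability at least $0.95$, for every $\Delta\in[-\delta,\delta]^{m\times K}$ we have
\[
\nu\{X:\norm{UX-UX_0-\Delta}_\infty\le\alpha\}>0.
\]
\end{lemma}

\begin{proof}
Identify $\R^{m\times K}$ with $\R^D$. For fixed $U$, let $\nu_U$ be the law of $UX$, and let
\[
f=\nu_U*\psi,\qquad\psi(y)=\prod_{i=1}^D\alpha^{-1}[1-|y_i|/\alpha]_+.
\]
The function $\psi$ is a continuous probability density supported in $[-\alpha,\alpha]^D$. It satisfies $\hat\psi\ge0$ and $(2\pi)^{-D}\int\hat\psi=\psi(0)=\alpha^{-D}$. It suffices to show that, with probability at least $0.95$, the function $f$ is positive on $UX_0+[-\delta,\delta]^D$.

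\emph{High frequencies.} Let $\Omega=\sqrt{2\ell}/s$. Let $\Xi\in\R^{m\times K}$ have rows $\xi_1,\dots,\xi_m$, and suppose that $\norm\Xi_\infty\ge\Omega$. Some row then has norm at least $\Omega$. Take independent $X,X'\sim\nu$, and apply \eqref{eq:spread} in the direction of that row, conditionally on $X'$. This gives
\begin{equation}\label{eq:high}
\E_U|\hat\nu_U(\Xi)|^2=\E_{X,X'}\exp\Big(-\frac12\sum_{i=1}^m\norm{(X-X')\xi_i}^2\Big)\le e^{-\ell}+e^{-s^2\Omega^2/2}=2e^{-\ell}.
\end{equation}

\emph{A band-limited approximation.} Let $b_1=(D+1)\Omega$ and $b_2=D\Omega$. Define $\varphi_1:\R\to\R$ by
\[
\hat\varphi_1=(2b_2)^{-1}\,\mathbf 1_{[-b_1,b_1]}*\mathbf 1_{[-b_2,b_2]}.
\]
Then $0\le\hat\varphi_1\le1$, with value $1$ on $[-\Omega,\Omega]$ and value $0$ outside $[-3D\Omega,3D\Omega]$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\norm{\varphi_1}_1\le\sqrt{b_1/b_2}$. So $\varphi(y)=\prod_i\varphi_1(y_i)$ has $\norm\varphi_1\le(1+1/D)^{D/2}<2$.

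Put $g=f*\varphi$. Then $\norm g_1\le2$, and $\hat g$ is supported in $[-3D\Omega,3D\Omega]^D$. By Fourier inversion and \eqref{eq:high},
\begin{equation}\label{eq:sup}
\E_U\norm{f-g}_\infty\le(2\pi)^{-D}\int\E_U|\hat\nu_U|\,\hat\psi\,(1-\hat\varphi)\le\sqrt2\,e^{-\ell/2}\alpha^{-D}=\sqrt2\,(10^4D)^{-D}.
\end{equation}
Let $\omega(y)=\sup_{\norm z_\infty\le2\delta}|g(y+z)-g(y)|$. Expanding $g$ in its Taylor series at $y$ and applying Bernstein's inequality, we obtain for every $U$
\begin{equation}\label{eq:osc}
\int\omega\le\sum_{\gamma\ne0}\frac{(2\delta)^{|\gamma|}}{\gamma!}\norm{\partial^\gamma g}_1\le2\big(e^{6D^2\Omega\delta}-1\big)=2\big(e^{6\sqrt2/1000}-1\big)<0.02.
\end{equation}

\emph{Little mass lies near a zero of $f$.} Let $F$ be the set of points $y$ such that $f$ vanishes somewhere in $y+[-2\delta,2\delta]^D$. For $y\in F$ we have $f(y)\le2\norm{f-g}_\infty+\omega(y)$.

Let $Y$ be $UX_0$ plus independent noise of density $\psi$, so that $Y$ has density $f$ given $U$. Since $\E\norm{UX_0}_F^2\le D$, Markov's inequality gives $\norm Y_\infty\le11\sqrt D$ with probability at least $0.99$. Integrating the bound on $f$ over the part of $F$ in this box, and using \eqref{eq:sup} and \eqref{eq:osc}, we get
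\[
\Pr(Y\in F)\le0.01+2\sqrt2\,(10^4D)^{-D}(22\sqrt D)^D+0.02<0.05.
\]
If $Y\notin F$, then $f$ is positive on $Y+[-2\delta,2\delta]^D$. This cube contains $UX_0+[-\delta,\delta]^D$, because $\alpha\le\delta$.
\end{proof}

\subsection{Selecting the neurons}

We use the following standard fact twice. If $Q\in\R^{k\times r}$ has rank $r$, and $J$ is a set of $r$ rows maximizing $|\det Q^J|$, then by Cramer's rule
\begin{equation}\label{eq:cramer}
\norm{Q(Q^J)^{-1}}_\infty\le1.
\end{equation}

\begin{lemma}\label{lem:select}
Let $\mu$ be a distribution on matrices $W\in\R^{n\times k}$ with $\norm W\le1$. Let $\ell>0$, and put
\begin{equation}\label{eq:params2}
N=4k\log_2(4k/\rho),\qquad s=\frac\rho{k\sqrt{8N}}.
\end{equation}
Suppose that $\mu(E)>\exp(N\ell-H_{K-1}(\mu,\rho))$. Then there are $E'\subseteq E$ with $\mu(E')\ge e^{-N\ell}\mu(E)$ and a set $J$ of $K$ columns such that the law of $W_J$ under $\mu(\cdot\mid E')$ satisfies \eqref{eq:spread}.
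\end{lemma}

\begin{proof}
Let $\lambda=\rho^2/(8k^2)=Ns^2$. Start with $E_0=E$ and $M_0=\lambda I_k$. As long as there are a unit vector $\xi_i\in\R^k$ and a point $p_i\in\R^n$ with
\[
\xi_i^\top M_i^{-1}\xi_i>1\qquad\text{and}\qquad\mu\big(\norm{W\xi_i-p_i}\le s\mid E_i\big)>e^{-\ell},
\]
set $E_{i+1}=E_i\cap\{\norm{W\xi_i-p_i}\le s\}$ and $M_{i+1}=M_i+\xi_i\xi_i^\top$.

Each step multiplies the determinant by $1+\xi_i^\top M_i^{-1}\xi_i>2$ and adds $1$ to the trace. After $uk$ steps, the inequality of arithmetic and geometric means therefore gives
\[
2^u\le1+u/\lambda\le(1+u)/\lambda\le2^{1+u/2}/\lambda.
\]
So the process stops after at most $2k\log_2(2/\lambda)=N$ steps. Let $E'$ and $M$ be its final values. Then $\mu(E')\ge e^{-N\ell}\mu(E)>e^{-H_{K-1}(\mu,\rho)}$.

For $W,W'\in E'$ we have
\[
\norm{(W-W')M^{1/2}}^2\le\lambda\norm{W-W'}^2+\sum_i\norm{(W-W')\xi_i}^2\le4\lambda+4Ns^2=\rho^2/k^2.
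\]
Let $Z$ be spanned by the eigenvectors of $M$ with eigenvalue at least $1/k^2$. For $\xi\in Z$ we have $\norm{M^{-1/2}\xi}\le k\norm\xi$, and hence $\norm{(W-W')\xi}\le\rho\norm\xi$. If $Z$ had codimension at most $K-1$, then $E'$ would lie in a rank-$(K-1)$ tube of radius $\rho$, contradicting the bound on $\mu(E')$. Thus $\dim Z^\perp\ge K$.

Choose $Q\in\R^{k\times K}$ with orthonormal columns in $Z^\perp$, and choose $J$ as in \eqref{eq:cramer}. Then $\norm{(Q^J)^{-1}}=\norm{Q(Q^J)^{-1}}\le k$. Every unit vector $\xi$ supported on $J$ therefore has $\norm{Q^\top\xi}\ge1/k$, so its projection on $Z^\perp$ has norm at least $1/k$. The eigenvalues of $M^{-1}$ on $Z^\perp$ exceed $k^2$, so $\xi^\top M^{-1}\xi>1$. Since the process has stopped, \eqref{eq:spread} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

\begin{lemma}\label{lem:steer}
Under the hypotheses of Theorem~\ref{thm:univ}, there are numbers $\delta>0$ and $1\le\Gamma\le(nm\Lambda/\rho)^C$, given explicitly in terms of $n,k,K,m,\rho,\eta$, such that the following holds. Draw $W_0\sim\mu$ and Gaussian matrices $G\in\R^{k\times n}$ and $U\in\R^{m\times n}$ independently, and set
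\[
L=(GW_0)^{-1}G,\qquad B=\delta^{-1}U(I_n-W_0L).
\]
With probability at least $0.9$, we have $\norm L,\norm B\le\Gamma$, and there is a set $J$ of $K$ columns such that for every $V\in[-1,1]^{m\times K}$ some $W\in P$ satisfies
\[
\norm{LW-I_k}\le\frac\eta{10k\Gamma},\qquad\norm{BW_J-V}\le\frac\eta{10k\Gamma}.
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $\alpha=e^{-c\Lambda}$, where $c\ge1$ is a constant chosen below. Define $N,s$ by \eqref{eq:params2} and $\ell,\delta$ by \eqref{eq:params}, and put
\[
\kappa=100k^{3/2}/\rho,\qquad\Gamma=200n^2m\kappa/\delta.
\]
Then $N=O(k\Lambda)$, $\ell=O(cmK\Lambda)$, and $\Gamma\le\sqrt c\,(nm\Lambda/\rho)^{O(1)}\le\sqrt c\,e^{O(\Lambda)}$, with implied constants independent of $c$. Since $\Lambda>1$, we can fix an absolute constant $c$ for which $10k\Gamma^2\alpha\le\eta$. In particular, $\alpha\le1/\Gamma\le\delta$. It now suffices to bound both errors by $\Gamma\alpha$.

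\emph{Norms.} Each of the events
\begin{equation}\label{eq:events}
\norm G\le10n,\qquad\norm U\le10\sqrt{nm},\qquad\norm{(GW_0)^{-1}}\le\kappa
\end{equation}
has probability at least $0.99$. For the first two, apply Markov's inequality to the squared Frobenius norm. For the third, write $W_0=QS$, where $Q$ has orthonormal columns and $\norm{S^{-1}}\le1/\rho$. Then $GQ$ is a $k\times k$ Gaussian matrix. The distance of each of its columns from the span of the others is distributed as the absolute value of a standard normal variable. With probability at least $0.99$, all these distances are at least $1/(100k)$. Their reciprocals are the norms of the rows of $(GQ)^{-1}$, so $\norm{(GQ)^{-1}}\le100k^{3/2}$.

On the events \eqref{eq:events} we have $\norm L\le10n\kappa\le\Gamma$ and $\norm B\le10\sqrt{nm}\,(1+10n\kappa)/\delta\le\Gamma$.

\emph{Decomposition.} Fix $G$ with $\norm G\le10n$. Partition $P$ into cells according to the cube of the grid $\alpha\mathbb Z^{k\times k}$ that contains $GW$. There are at most $(22n/\alpha)^{k^2}=e^{O(k^2\Lambda)}$ cells.

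We remove pieces from $P$ one at a time. While the remaining set has measure at least $0.01$, its intersection $E$ with some cell has measure at least $e^{-O(k^2\Lambda)}$. Since $N\ell=O(mk^2\Lambda^2)$, the entropy hypothesis allows us to apply Lemma~\ref{lem:select} to $E$. We remove the resulting piece $E'$ and record its set $J$. The measures of the pieces are bounded below, so the process ends. The pieces are disjoint, their total measure is at least $0.99$, and they do not depend on $W_0$ or $U$.

\emph{Reaching $V$.} Condition on $W_0$ lying in a given piece $E'$, with recorded set $J$. Its law is then $\mu(\cdot\mid E')$. By Lemma~\ref{lem:proj}, with conditional probability at least $0.95$, for every $V\in[-1,1]^{m\times K}$ there is $W\in E'$ with
\[
\norm{UW_J-U(W_0)_J-\delta V}_\infty\le\alpha.
\]
Suppose that \eqref{eq:events} holds as well. Since $W$ and $W_0$ lie in the same cell,
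\[
\norm{LW-I_k}=\norm{(GW_0)^{-1}(GW-GW_0)}\le\kappa k\alpha\le\Gamma\alpha.
\]
Moreover,
\[
BW_J-V=\delta^{-1}\big(UW_J-U(W_0)_J-\delta V\big)-\delta^{-1}UW_0\,(LW-I_k)_J,
\]
and the norm of this matrix is at most $\delta^{-1}\alpha(\sqrt{mK}+10\sqrt{nm}\,\kappa k)\le\Gamma\alpha$. The total failure probability is at most $0.03+0.01+0.05<0.1$.
\end{proof}

To prove Theorem~\ref{thm:univ}, fix $L,B,J$ as in the lemma. Let $b\in\{0,1\}^k$ be the indicator of the complement of $J$, and define
\begin{equation}\label{eq:phi}
\Phi(x)=B^\top x-3\Gamma L^\top b.
\end{equation}
Given $V=(v_j)_{j\in J}$, take $W$ from the lemma. Then
\[
W^\top\Phi(x)=(BW)^\top x-3\Gamma b-3\Gamma(LW-I_k)^\top b,
\]
and the last term has norm at most $0.3\eta$. Let $\norm x\le1$. For $j\in J$, the $j$-th coordinate differs from $\inner{v_j,x}$ by at most $0.1\eta+0.3\eta$. For $j\notin J$, it is at most $\Gamma-3\Gamma+0.3\eta\le-1$. Finally, $\norm{\Phi(x)}\le4\sqrt k\,\Gamma^2$. \qed

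\subsection{Hardness of learning fully-connected networks}

\subsubsection{Proof of Theorem~\ref{thm:red}}

Let $P\subseteq\cM_\rho$ be a property with $\mu(P)\ge1/2$ that the algorithm learns. Conditioning $\mu$ on $P$ decreases $H_{K-1}$ by at most $\log2$. So Theorem~\ref{thm:univ} applies to $P$, in dimension $m+1$ and with
\[
\eta=\frac1{2(2\beta+1)\sqrt{m+1}}.
\]
For $z\in\{\pm1\}^m$, put $x(z)=(z,1)/\sqrt{m+1}$ and $\Psi(z)=\Phi(x(z))/\eta$. Then $\norm{\Psi(z)}\le(nm\beta/\rho)^{O(1)}$.

Let $f\in\HS(K,m,\beta)$ be the indicator of the union of the halfspaces $\inner{u_j,z}\ge\theta_j$, which we index by $J$. Put $v_j=(2u_j,1-2\theta_j)/(2\beta+1)\in[-1,1]^{m+1}$. Then
\[
\inner{v_j,x(z)}=2\eta\,\big(2(\inner{u_j,z}-\theta_j)+1\big).
\]
This is at least $2\eta$ when the $j$-th halfspace contains $z$, and at most $-2\eta$ otherwise. Take the corresponding $W\in P$. On input $\Psi(z)$, neuron $j\in J$ receives at least $1$ in the first case and at most $-1$ in the second. All other neurons receive at most $-1$. Hence
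\begin{equation}\label{eq:exact}
h_W(\Psi(z))=f(z)\qquad\text{for all }z\in\{\pm1\}^m.
\end{equation}
Because of these margins and $\norm W\le1$, identity \eqref{eq:exact} survives if we round the coefficients of $\Psi$ to $O(\log(nm\beta/\rho))$ bits and then double them. The map $\Psi$ does not depend on $f$, and we give it to the reduction as advice.

Given examples $(z,f(z))$ from any distribution, run the learner on $(\Psi(z),f(z))$. By \eqref{eq:exact}, with probability at least $1/2$ it returns a predictor $h$ of square loss at most $1/10$. The classifier $\mathbf 1[h(\Psi(z))\ge1/2]$ then has error at most $2/5$. Repetition and validation on fresh examples give error at most $0.45$ with any desired confidence. This is a distribution-free weak learner, and boosting \cite{Sch90} turns it into a PAC learner with polynomial overhead.

If $\mu$ is samplable, then in each repetition draw fresh $W_0\sim\mu$, $G$ and $U$, choose $J$ uniformly, and build $\Psi$ from \eqref{eq:phi}. Stop any run or evaluation that exceeds time $\tau$. We have $W_0\in P$ with probability at least $1/2$, and conditionally on this Lemma~\ref{lem:steer} applies. So each repetition succeeds with probability at least $\frac12\cdot0.9\cdot\binom kK^{-1}\cdot\frac12$. Validation and boosting complete the proof as before. \qed

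\subsubsection{Proof of Corollary~\ref{cor:cover}}

Let $\rho=n^{-a}/2$, and let $S\subseteq P$ be a $\rho$-net of $P$ of size at most $(3/\rho)^{nk}$. Put $p=\exp(-k^2n^\epsilon/2)$. As long as some rank-$(K-1)$ tube of radius $\rho$ contains at least a $p$ fraction of the remaining points of $S$, remove those points.

If this exhausts $S$, it does so within $1+p^{-1}\log|S|\le\exp(k^2n^\epsilon)$ steps, for large $n$. Doubling the radii of the tubes would then cover $P$, contrary to the hypothesis. So the process stops at a nonempty set, whose uniform distribution has $H_{K-1}\ge k^2n^\epsilon/2$ at radius $\rho$. Decrease $\rho$ by a polynomial factor, if necessary, so that $P\subseteq\cM_\rho$. Now apply Theorem~\ref{thm:red} with $m=\lfloor n^{\epsilon/2}\rfloor$. \qed

\subsubsection{Proof of Corollary~\ref{cor:threshold}}

For $m=\lfloor n^\epsilon\rfloor$ we have $mk^2\log^2n=o(n)$. By Theorems~\ref{thm:univ} and~\ref{thm:red}, it therefore suffices to show that $H_{K-1}=\Omega(n)$ at some inverse-polynomial radius. Write $r=K-1$.

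For the first item, consider a rank-$r$ tube of radius $\rho/2$, and let $\Pi$ be the orthogonal projection on its subspace $Z$. Each $W$ in the tube is within $\rho/2$ of $W_*\Pi+W(I_k-\Pi)$. If $\norm W\le1$, the second summand lies in the unit ball of a normed space of dimension $nr$. This ball has a $(\rho/2)$-net of size at most $(1+4/\rho)^{nr}\le(5/\rho)^{nr}$. So the tube has measure at most $(5/\rho)^{nr}e^{-H_0(\mu,\rho)}\le e^{-n}$.

For the second item, consider a rank-$r$ tube of radius $\rho'=1/(2k\sqrt n)$. Apply \eqref{eq:cramer} to a basis matrix $Q$ of $Z^\perp$, obtaining a set $J$ of $r$ rows (empty if $r=0$). Each row $j\notin J$ of $Q$ is a combination of the rows in $J$ with coefficients $c_{ji}\in[-1,1]$. Thus $\xi_j=e_j-\sum_{i\in J}c_{ji}e_i$ lies in $Z$ and has norm at most $\sqrt k$. If two normalized sign matrices $W,W'$ in the tube have $W_J=W'_J$, then
\[
\norm{w_j-w'_j}=\norm{(W-W')\xi_j}\le2\rho'\sqrt k<2/\sqrt{nk},
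\]
so $W=W'$. The tube therefore contains at most $2^{rn}$ normalized sign matrices. The uniform distribution on the given set has $H_r\ge\epsilon n\log2$ at radius $\rho'$. \qed

\subsubsection{Proof of Corollary~\ref{cor:gauss}}

We start with the second item. The event $\norm{W-W_*}_F>n^2$ has probability at most $2^{nk/2}e^{-n^4/4}$, so removing it leaves at least half of the probability of $P$. Let $\mu$ be the law of $W/n^{a+3}$ conditioned on the remaining set, and let $\rho=n^{-3a-5}$. Then $\mu$ lives on $\cM_\rho$.

Consider a tube of radius $\rho$ and rank $r=\lceil k/2\rceil-1$, and let the columns of $Q$ be an orthonormal basis of its subspace $Z$. Before conditioning, $WQ$ has $n(k-r)\ge nk/2$ independent normal entries of variance $1$. If $W/n^{a+3}$ lies in the tube, each of them lies in a prescribed interval of length $2n^{-2a-2}$, which has probability at most $n^{-2a-2}$. So the tube has $\mu$-measure at most
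\[
2n^{ank}\,n^{-(a+1)nk}=2n^{-nk}.
\]
Theorem~\ref{thm:red} now applies with $m=\lfloor n^\epsilon\rfloor$.

For the first item, note that if $s_{\min}(W)<u$, then some column is within $u\sqrt k$ of the span of the others. Given the other columns, this distance is the norm of a normal vector with identity covariance in dimension $n-k+1\ge n/2$. Taking $u=n^{-2a-3}$, we get
\[
\Pr(s_{\min}(W)<u)\le k(u\sqrt k)^{n/2}\le kn^{-(a+1)n}.
\]
Removing this event from $P$ leaves probability at least $n^{-an}/2$. The second item then applies, with $2a+3$ in place of $a$. \qed

\subsection{Hardness of learning convolutional networks}

\subsubsection{Proof of Theorem~\ref{thm:cnn}}

Take a property of measure at least $1/2$ that the algorithm learns. Remove from it the ball $\norm w\le\rho$, which has measure at most $e^{-H_0(\mu,\rho)}\le1/4$. The remaining set $P$ lies in $\cM_\rho\subseteq\R^{t\times1}$, and conditioning on it decreases $H_0$ by at most $\log4$.

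Let $\eta$ and $x(z)$ be as in the proof of Theorem~\ref{thm:red}. Apply Lemma~\ref{lem:steer} to these one-column matrices, with $(m+1)K$ in place of $m$. Split $B$ into $K$ blocks $B_j\in\R^{(m+1)\times t}$. For all $v_1,\dots,v_K\in[-1,1]^{m+1}$ there is then a single $w\in P$ with $\norm{B_jw-v_j}\le\eta$ for every $j$. Define
\[
\Psi(z)=\eta^{-1}\big(B_1^\top x(z),\dots,B_K^\top x(z),0,\dots,0\big).
\]
Neuron $j\le K$ receives a value within $1$ of $\inner{v_j,x(z)}/\eta$, and the other neurons receive $0$. So \eqref{eq:exact} holds for $h_w$. The rest of the proof of Theorem~\ref{thm:red} applies, and there is no set $J$ to guess. For the last assertion, take $m=\lfloor t^{\epsilon/3}\rfloor$ and $K=\min\{q,m\}$. \qed

\medskip
The two examples after the theorem satisfy its hypothesis. Distinct normalized sign filters are at distance at least $2/\sqrt t$. For Gaussian filters, use the tube estimate in the proof of Corollary~\ref{cor:gauss} with $k=1$, which does not involve $s_{\min}$.

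\subsubsection{Proof of Corollary~\ref{cor:dich}}

On inputs of norm at most $R$ we have $|h_w-h_{w'}|\le R\sqrt q\,\norm{w-w'}$. So a cover of $P$ of radius $1/(10R\sqrt q)$ has a center of loss at most $1/100$. If the covering numbers are quasi-polynomial, give the centers as advice and minimize the empirical loss over them. Hoeffding's inequality and a union bound show that this learns $P$.

Conversely, suppose that $H(t)=\log\mathcal N(P,t^{-a})$ is not bounded by any power of $\log t$. A maximal subset of $P$ with pairwise distances above $t^{-a}$ has at least $e^{H(t)}$ points. Its uniform distribution has $H_0\ge H(t)$ at radius $t^{-a}/2$. Apply Theorem~\ref{thm:cnn} with
\[
K=m=\beta=\min\big\{q,\lfloor\sqrt{H(t)}/(C'\log t)\rfloor\big\},
\]
where $C'$ is a sufficiently large constant. The required norm is polynomial in $t$. A quasi-polynomial learner for $P$ would therefore learn $m$-term DNF formulas over $m$ variables in time $2^{(\log t)^{O(1)}}$. Along a subsequence, $m$ exceeds every power of $\log t$, and this contradicts the assumption. \qed

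\subsection{Proof of Theorem~\ref{thm:easy}}

\begin{lemma}\label{lem:levels}
Let $\chi_\theta:\R^n\to\R^{\poly(n)}$, for $\theta\in\{0.1,\dots,0.9\}$, be efficiently computable maps. Suppose that every target $h$, with values in $[0,1]$, is within $1/20$ on the input domain of a function $\tilde h$ such that, for each $\theta$,
\[
\{x:\tilde h(x)\le\theta\}=\{x:\inner{z_\theta,\chi_\theta(x)}\le0\}\quad\text{for some vector }z_\theta.
\]
Then square loss $1/25$ can be achieved in polynomial time, with probability at least $0.9$, under every input distribution.
\end{lemma}

\begin{proof}
For each $\theta$, discard the examples with $|h(x)-\theta|\le1/20$. On the others, $\mathbf 1[h(x)>\theta]$ is a halfspace in $\chi_\theta(x)$, and linear programming finds a consistent halfspace classifier $g_\theta$. By the VC bound for consistent hypotheses \cite{BEHW89}, polynomially many examples ensure, with probability at least $0.99$, that
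\[
\Pr_x\big(|h(x)-\theta|>1/20\text{ and }g_\theta(x)\ne\mathbf 1[h(x)>\theta]\big)\le10^{-3}.
\]
Output $\frac1{10}\sum_\theta g_\theta$. Outside the nine error events, this differs from $h$ by at most $0.15$. Its loss is thus at most $0.15^2+0.009<1/25$.
\end{proof}

\emph{Rank-one tubes.} A matrix $W$ in the tube is within $1/(20R\sqrt k)$ of $\tilde W=W_*+ub^\top$, where $W_*$ and $b\in\R^k$ are known and $u\in\R^n$ is not. Hence $|h_W(x)-h_{\tilde W}(x)|\le\norm{(W-\tilde W)^\top x}_1\le1/20$.

For $\theta\in(0,1)$, we have $h_{\tilde W}(x)\le\theta$ if and only if $\inner{u,x}$ belongs to
\[
I_\theta(x)=\Big\{y\in\R:\ \sum_j[(W_*^\top x)_j+b_jy]_+\le\theta\Big\}.
\]
By convexity this is a closed interval, possibly empty or unbounded. It can be computed from $x$ by sorting the breakpoints of the sum. We can therefore compute numbers $p_0,p_1,p_2$, depending on $x$ and $\theta$, such that $I_\theta(x)=\{y:p_0+p_1y+p_2y^2\le0\}$. Lemma~\ref{lem:levels} applies with
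\[
\chi_\theta(x)=(p_0,\ p_1x,\ p_2\,x\otimes x),\qquad z_\theta=(1,\ u,\ u\otimes u).
\]
For a union of tubes, run this algorithm for each tube, discard runs with an infeasible linear program, and select a predictor on fresh examples.

\emph{A large linear space.} Let $k'=\lfloor k/2\rfloor$. By the theorem of Figiel, Lindenstrauss and Milman on almost Euclidean sections of $\ell_1$ \cite{FLM77}, for all sufficiently large $k$ there are $d\ge k/C$ and $F\in\R^{k'\times d}$ with
\[
0.95\norm y\le\norm{Fy}_1\le\norm y\qquad\text{for all }y\in\R^d.
\]
Consider the matrices $W=(YF^\top,-YF^\top)$ with $Y\in\R^{n\times d}$, adding a zero column if $k$ is odd. They form a linear space of dimension $nd$. Since $[y]_++[-y]_+=|y|$, we have $h_W(x)=\min\{1,\norm{FY^\top x}_1\}$. This is everywhere within $1/20$ of $\tilde h(x)=\min\{1,\norm{Y^\top x}\}$. For $\theta\in(0,1)$, the condition $\tilde h(x)\le\theta$ is equivalent to $\inner{YY^\top,xx^\top}-\theta^2\le0$. So Lemma~\ref{lem:levels} applies with $\chi_\theta(x)=(1,x\otimes x)$. \qed

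\begin{thebibliography}{99}\small

\bibitem{APS26} J.~Alman, S.~Patel and R.~A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.

\bibitem{BD20} Z.~Brakerski and N.~D\"ottling. Hardness of LWE on general entropic distributions. \emph{EUROCRYPT}, 2020.

\bibitem{DHK08} V.~Dani, T.~P. Hayes and S.~M. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem{DS16} A.~Daniely and S.~Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. \emph{COLT}, 2016.

\bibitem{DSV23a} A.~Daniely, N.~Srebro and G.~Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426, 2023.

\bibitem{DSV23b} A.~Daniely, N.~Srebro and G.~Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.

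\bibitem{DV20} A.~Daniely and G.~Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177, 2020.

\bibitem{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303, 2021.

\bibitem{FLM77} T.~Figiel, J.~Lindenstrauss and V.~D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Mathematica}, 1977.

\bibitem{GKPV10} S.~Goldwasser, Y.~T. Kalai, C.~Peikert and V.~Vaikuntanathan. Robustness of the learning with errors assumption. \emph{ICS}, 2010.

\bibitem{GLMWZ16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 2016.

\bibitem{ILL89} R.~Impagliazzo, L.~A. Levin and M.~Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.

\bibitem{Kau68} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 1968.

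\bibitem{KOS04} A.~R. Klivans, R.~O'Donnell and R.~A. Servedio. Learning intersections and thresholds of halfspaces. \emph{Journal of Computer and System Sciences}, 2004.

\bibitem{KS09} A.~R. Klivans and A.~A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{Journal of Computer and System Sciences}, 2009.

\bibitem{Nik75} S.~M. Nikol'skii. \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.

\bibitem{PS00} Y.~Peres and W.~Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Mathematical Journal}, 2000.

\bibitem{Sch90} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 1990.

\bibitem{Sha18} O.~Shamir. Distribution-specific hardness of learning neural networks. \emph{Journal of Machine Learning Research}, 2018.

\bibitem{Tie24} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. \emph{COLT}, 2024.

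\bibitem{Var26} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\end{thebibliography}

\end{document}
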